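\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Sample-Optimal LQ Control with Rare-Event Chance Constraints and Unknown Log-Concave Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much data is needed to design a linear controller for an unknown linear system under a chance constraint with a small risk level $\delta$, when the noise density is also unknown and is only assumed to be log-concave. Methods that count violations need about $1/\delta$ samples. We show that, as $\delta\to0$, learning from $N=\delta^{-a}$ transitions is equivalent to control with a known model in which the log-density of the noise is continued linearly beyond the level $\ln N$. A convex program built from the data returns a controller that satisfies the constraint on the true system with high probability. It attains the optimal cost of this model up to arbitrarily small changes in the exponent, the threshold and the cost, and no learner with a valid guarantee does better on any instance. The required sample size is governed by the largest single shock in a violation. If the noise happens to be Gaussian, the critical sample size for attaining the known-model optimum is $\delta^{-\kappa}$, where $\kappa$ is the largest share of the closed-loop output variance due to one noise sample. We also find the exact cost at smaller exponents. Finally, the $1/\delta$ barrier returns when log-concavity is relaxed to any larger class in Borell's hierarchy of convex measures.
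\end{abstract}

\section{INTRODUCTION}\label{sec:intro}
A chance constraint is added to a linear--quadratic (LQ) control problem in order to make a harmful event rare. The more serious the event, the smaller its admissible probability $\delta$, and the less likely it is to appear in any data set. Naha and Dey \cite{ND} study this problem for an unknown linear system, with a bound on the long-run average violation probability. They formulate it for a general noise density and train an actor--critic method on the indicator of a violation. Their convergence analysis of the actor assumes Gaussian noise, under which the constraint becomes a variance bound. They also point out that a controller designed from identified matrices need not satisfy the constraint on the true system.

These two ways of handling unknown noise are far apart when $\delta$ is small. Counting violations requires no model, but observes nothing before about $1/\delta$ steps. A Gaussian model requires few samples, but its guarantee rests on a part of the tail that was never observed. We ask how many samples are needed to certify a near-optimal controller when neither the system matrices nor the shape of the noise density is known.

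We answer this question for log-concave noise. This nonparametric class contains the Gaussian, Laplace, logistic and uniform laws and many skewed laws. The answer can be a small power of $1/\delta$, and the power depends on the closed-loop dynamics. The reason is that a violation is usually produced by several independent shocks. Each of them may be common enough to be seen in the data, even though their combination is not.

\subsection{Related work}
\subsubsection{Chance- and Risk-Constrained LQ Control}
With a known model and Gaussian noise, the best linear controller solves a semidefinite program \cite{SGM}. Variance-type risk constraints are studied in \cite{Tsiamis,Zhao}. For unknown dynamics, Hutchinson, Jiang and Alizadeh \cite{HJA} obtain $\tilde O(\sqrt T)$ regret under per-step chance constraints with Gaussian noise. Schiffer and Janson \cite{SJ} treat scalar systems with a known noise law. These works do not address learning the tail of the noise.

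\subsubsection{Sampling and Tail Extrapolation}
The scenario approach \cite{CC} is distribution-free and uses at least of order $1/\delta$ samples. For static programs, scaling laws as $\delta\to0$ are derived in \cite{BJZ,DM}. Deo and Murthy \cite{DM} use them to estimate nearly Pareto-optimal decisions at risk levels far below $1/N$. Choi \emph{et al.} \cite{Choi1,Choi2} reduce the number of scenarios by tightening the sampled constraints. These results assume that the tail has an asymptotic scaling form. Lam and Mottet \cite{LM} instead compute worst-case tails of a scalar law under a shape constraint, and we follow that point of view. Our guarantee is uniform over a class whose members can change their decay rate at any level.

\subsubsection{Unknown Input Tails in Rare-Event Estimation}
The closest work is that of Huang, Lam and Liu \cite{HLL}. They prove that truncating a light-tailed summand has little effect on large deviations of an iid sum, and argue that such probabilities need much less data than their heavy-tailed counterparts. They describe their sample-size estimates as not fully rigorous, and give no converse for light tails. Chatterjee and Diaconis \cite{CD} show that importance sampling needs about $e^{D}$ samples, where $D$ is a Kullback--Leibler divergence. The same quantity appears in Corollary~\ref{cor:shock}. Neither work provides a finite-sample safety certificate or the best cost that can be certified.

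\subsubsection{Tools Used in the Analysis}
We use the convex Chernoff approximation of Nemirovski and Shapiro \cite{NS}, also known as the entropic value-at-risk \cite{AJ}. Its near-tightness for log-concave laws is known; see \cite{BC}. Model error is handled by the robust system-level parameterisation of \cite{MWA,Dean}. The converse is a two-point argument, and comparing a method with the hardest alternative at each instance is an idea from statistics \cite{CL}.

\subsection{Our Approach and Contributions}
We bound the cumulant generating function of a \emph{single} noise sample from the data, using two order statistics in each direction to extrapolate the tail. These bounds are convexified and then summed along the closed-loop impulse response. The main difficulty is to show that this procedure loses nothing, in any fixed dimension and without smoothness or regular variation of the density. The contributions are the following.

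1) For each log-concave density and each sample size, we construct one least favourable density that serves for all controllers at once. A convex program attains the optimal cost for this density, and no sound learner improves on it (Theorem~\ref{th:main}). The guarantee includes the identification error.

2) We show that the known-model optimum is attained once $N$ exceeds $\exp(\max_jD_j)$ by a small power of $1/\delta$, whereas $1/\delta=\exp(\sum_jD_j)$. Here $D_j$ measures how unusual the $j$th shock in a violation is (Corollary~\ref{cor:shock}). For Gaussian noise, this exponent is also necessary, and we give the whole trade-off between data and cost (Corollary~\ref{cor:gauss}).

3) We show that allowing even very rapidly decaying polynomial tails restores the exponent one (Theorem~\ref{th:necessity}).

The results concern the exponent of $1/\delta$ as $\delta\to0$. Like the analysis in \cite{ND}, they concern linear controllers, although we allow dynamic ones. The constraint is imposed on the returned controller and not on the experiment.

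\subsection{Organisation}
Section~\ref{sec:problem} defines the learning problem and Section~\ref{sec:method} gives the algorithm. Section~\ref{sec:results} states the results, Section~\ref{sec:example} evaluates them on an example, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendices.

\subsection{Notations}
Table~\ref{tab:not} lists the recurring symbols. The dimensions, the data $Q,R,q,K_0,M$ and the parameters $a,b,b',\eta,s,\nu$ are fixed. The constants $c,C>0$ depend only on them and may change between lines. The phrase ``for small $\delta$'' and the symbol $o(1)$ refer to $\delta\to0$, uniformly in the instance, the threshold and the controller, unless these are explicitly fixed.

\begin{table}[h]
\centering
\caption{Notations}\label{tab:not}
\begin{tabular}{l|p{60mm}}
\hline\hline
Symbol & Description\\ \hline
$L$, $N$ & $\ln(1/\delta)$ and the sample size $\lceil\delta^{-a}\rceil$\\
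$\|\cdot\|$, $\|\cdot\|_F$ & Euclidean or spectral norm, Frobenius norm\\
$\|h\|_2$ & $(\sum_j\|h_j\|_F^2)^{1/2}$ for a sequence $h$\\
$\Sigma_f$ & Covariance of the density $f$\\
$\Lambda_f(\theta)$ & $\ln\int e^{\theta^\top w}f(w)\,dw$\\
$U^*$, $\partial U$ & Convex conjugate and subdifferential of $U$\\
$d_{TV}$ & Total variation distance\\
\hline\hline
\end{tabular}
\end{table}

\section{PROBLEM FORMULATION}\label{sec:problem}
The plant is
\begin{equation}\label{eq:sys}
x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_0=0,
\end{equation}
with measured state $x_k\in\R^n$, input $u_k\in\R^p$, and iid noise $w_k$ with density $f$. The instance $(A,B,f)$ is unknown. The weights $Q,R\succ0$, a vector $q\ne0$, a threshold $\epsilon>0$ and a stabilising gain $K_0$ are given.

\begin{assumption}\label{as:class}
The instance belongs to the class $\cC(M)$ defined by the following conditions. First, $\|A\|,\|B\|\le M$ and $\|(A-BK_0)^k\|\le Me^{-k/M}$ for all $k\ge0$. Second, $f$ is log-concave with mean zero and $M^{-1}I\preceq\Sigma_f\preceq MI$.
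\end{assumption}

A controller $K$ is a law $u_k=-\sum_{j=0}^kK^{(j)}x_{k-j}$. Its impulse response $(X,Y)$ is defined by $x_k=\sum_{j<k}X_jw_{k-1-j}$ and $u_k=\sum_{j<k}Y_jw_{k-1-j}$. The impulse responses are exactly the solutions of
\begin{equation}\label{eq:resp}
X_0=I,\qquad X_{j+1}=AX_j+BY_j.
\end{equation}
We call $K$ stabilising if $\|X\|_2+\|Y\|_2<\infty$. Its long-run average quadratic cost is then
\begin{equation}\label{eq:cost}
J_f(K)=\sum_{j\ge0}\tr\big((X_j^\top QX_j+Y_j^\top RY_j)\Sigma_f\big).
\end{equation}
Put $h_j=X_j^\top q$ and $y=\sum_{j\ge0}h_j^\top w_j$. The output $q^\top x_k$ converges in distribution to $y$, which has a density. Hence the constraint of \cite{ND} reads
\begin{equation}\label{eq:cc}
\lim_{T\to\infty}\frac1T\sum_{k=1}^T\Pb\{q^\top x_{k+1}\ge\epsilon\}=\Pb\{y\ge\epsilon\}\le\delta.
\end{equation}
A stabilising controller satisfying \eqref{eq:cc} is called \emph{safe for} $(f,\epsilon)$. The known-model optimum is
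\begin{equation}\label{eq:opt}
J^*(f,\epsilon)=\inf\{J_f(K):K\text{ is safe for }(f,\epsilon)\},
\end{equation}
where $\inf\emptyset=\infty$ and the dependence on $A,B,\delta$ is suppressed.

\subsection{Sound Learners}
A learner applies inputs of its choice, possibly adaptive and randomised, for $N=\lceil\delta^{-a}\rceil$ steps, where $a>0$. It then returns a controller $\hat K$ or abstains. Abstention and non-stabilising controllers have infinite cost. The learner is \emph{$\beta$-sound} on a class if, on every instance in the class, it returns a controller that is not safe for $(f,\epsilon)$ with probability at most $\beta$.

\begin{remark}
Soundness is required on the whole class, while cost is measured at the true instance. Thus a learner facing Gaussian noise may benefit from the light tails that it observes, but it may not assume that they continue.
\end{remark}

\section{CERTIFIED DESIGN METHOD FOR LQ CONTROL WITH CHANCE CONSTRAINTS}\label{sec:method}
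For a zero-mean density $g$ and a square-summable sequence $h$, define
\begin{equation}\label{eq:rho}
\rho_g(h)=\inf_{t>0}\;t\Big(L+\sum_{j\ge0}\Lambda_g(h_j/t)\Big).
\end{equation}
By Chernoff's inequality, $\rho_f(h)\le\epsilon$ implies \eqref{eq:cc}. Algorithm~\ref{alg} replaces $\Lambda_f$ in this condition by an upper confidence bound. It uses the parameters
\[
\xi=L^{-9},\qquad d=\lceil L^{20}\rceil,\qquad m=\lceil L^8\rceil
\]
and the grid $\mathcal G=\{\vartheta\in L^{-11}\mathbb Z^n:\|\vartheta\|\le L^5\}$. These powers of $L$ are chosen to keep the proofs short and are not tuned for use.

Let $\hat w_0,\dots,\hat w_{N-1}$ be least-squares residuals. For a nonzero $\vartheta\in\mathcal G$, order the numbers $\vartheta^\top\hat w_k$ as $\hat v_1\ge\dots\ge\hat v_N$, and set
\begin{equation}\label{eq:gam}
\hat\gamma=\frac{\ln2-2\xi}{\hat v_d-\hat v_{2d}+2\xi}.
\end{equation}
This is a lower estimate of the exponential decay rate of the tail of $\vartheta^\top w$ beyond $\hat v_d$. If $\hat\gamma>1$, put
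\begin{equation}\label{eq:lam}
\hat\lambda(\vartheta)=2\xi+\ln\Big(\frac1N\sum_{i=1}^Ne^{\min(\hat v_i,\hat v_d)}+\frac{d\,e^{\hat v_d}}{N(\hat\gamma-1)}\Big).
\end{equation}
Otherwise put $\hat\lambda(\vartheta)=\infty$. Also put $\hat\lambda(0)=0$. The \emph{certificate} $\hat\Lambda$ is the convex hull of these values:
\begin{equation}\label{eq:hull}
\hat\Lambda(\theta)=\min_\alpha\Big\{\sum_{\vartheta}\alpha_\vartheta\hat\lambda(\vartheta):\sum_\vartheta\alpha_\vartheta\vartheta=\theta\Big\}.
\end{equation}
Here $\alpha$ ranges over probability vectors on the grid points with finite $\hat\lambda$, and $\min\emptyset=\infty$.

The design variables are $X_1,\dots,X_{m-1}$, $Y_0,\dots,Y_{m-1}$ and $t$, with $X_0=I$ and $X_m=0$. Let $\hat J$ be the sum \eqref{eq:cost} over $j<m$, with an estimate $\hat\Sigma$ in place of $\Sigma_f$. We solve
\begin{subequations}\label{eq:prog}
\begin{align}
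\text{minimise }\;&\hat J\quad\text{subject to}\quad\hat J\le3L,\quad t\ge L^{-2},\\
&\sum_{j<m}\|\hat AX_j+\hat BY_j-X_{j+1}\|_F\le L^{-3},\label{eq:pdyn}\\
&tL+\sum_{j<m}t\,\hat\Lambda(X_j^\top q/t)\le\epsilon-1/L.\label{eq:prisk}
\end{align}
\end{subequations}
The left side of \eqref{eq:prisk} is polyhedral and convex in $(X,t)$. Thus \eqref{eq:prog} is a second-order cone program of size $L^{O(n)}$. A solution is implemented with an internal signal $\omega$, which vanishes at negative times, as
\begin{equation}\label{eq:impl}
\omega_k=x_k-\sum_{j=1}^{m-1}X_j\omega_{k-j},\qquad u_k=\sum_{j=0}^{m-1}Y_j\omega_{k-j}.
\end{equation}

\begin{algorithm}[t]
\caption{Certified chance-constrained design}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Inputs:} $Q,R,q,K_0,\epsilon,\delta,N$.
\State Apply $u_k=-K_0x_k+e_k$, with iid $e_k\sim\mathcal N(0,I)$, for $k=0,\dots,N-1$.
\State Compute the least-squares estimate $(\hat A,\hat B)$, the residuals $\hat w_k=x_{k+1}-\hat Ax_k-\hat Bu_k$, and $\hat\Sigma=\frac1N\sum_k\hat w_k\hat w_k^\top$.
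\State Build $\hat\Lambda$ from \eqref{eq:gam}--\eqref{eq:hull}.
\State \textbf{Output:} the controller \eqref{eq:impl} for a minimiser of \eqref{eq:prog}, or abstain if there is none.
\end{algorithmic}
\end{algorithm}

\section{ANALYTICAL RESULTS}\label{sec:results}
We first define the least favourable noise density. We then show that the certificate lies essentially between the cumulant generating functions of the true and the least favourable densities. The main theorem and its consequences follow. Assumption~\ref{as:class} holds throughout.

\subsection{The Least Favourable Density}
Take the upper semicontinuous version of $f$ and write $f=f_{\max}e^{-U}$. Then $U:\R^n\to[0,\infty]$ is closed and convex, with minimum zero. For $\ell>0$, define
\begin{align}
\Theta_\ell&=\{\theta:\theta\in\partial U(z)\text{ for some }z\text{ with }U(z)\le\ell\},\nonumber\\
U_\ell(w)&=\sup_{\theta\in\Theta_\ell}\big(\theta^\top w-U^*(\theta)\big).\label{eq:env}
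\end{align}
Thus $U_\ell$ is the supremum of the supporting planes of $U$ that touch it at height at most $\ell$. The \emph{envelope} $f_\ell$ is the density proportional to $e^{-U_\ell}$, translated to have mean zero.

\begin{lemma}[Envelope]\label{lem:env}
For $\ell\ge C$, the density $f_\ell$ is well defined and log-concave. With $\tau_\ell=C\ell^{n+2}e^{-\ell}$, it satisfies
\begin{gather*}
d_{TV}(f,f_\ell)\le\tau_\ell,\qquad\|\Sigma_{f_\ell}-\Sigma_f\|\le\tau_\ell,\\
\Lambda_f(\theta)\le\Lambda_{f_\ell}(\theta)+\tau_\ell(1+\|\theta\|)\quad\text{for all }\theta.
\end{gather*}
\end{lemma}
\begin{proof}See Appendix~\ref{app:env}.\end{proof}

The next lemma shows that little is lost by using \eqref{eq:rho} in place of the exact quantile.

\begin{lemma}[Chernoff approximation]\label{lem:ch}
Let the noise density $g$ satisfy the conditions of $\cC(2M)$, let $0<\|h\|_2<\infty$, and let $\delta$ be small. Then $\rho_g$ is subadditive, $\rho_g(h)\le CL\|h\|_2$, and $\Pb\{y\ge\rho_g(h)\}\le\delta$. Conversely, if $\Pb\{y\ge\epsilon\}\le\delta$, then
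\[
\epsilon\ge c\|h\|_2\quad\text{and}\quad\rho_g(h)\le\Big(1+\frac{C\ln L}{L}\Big)\epsilon.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:ch}.\end{proof}

\subsection{Certificate Analysis}
For $\theta\ne0$, let $S(v)=\Pb\{\theta^\top w\ge v\}$, and let $S_N$ be its empirical version for the true noise samples. Order the numbers $\theta^\top w_k$ as $v_1\ge\dots\ge v_N$.

\begin{lemma}[Accuracy of the data]\label{lem:data}
For small $\delta$, there is an event $\cE$ of probability at least $1-\delta$ on which the following hold.
\begin{enumerate}
\item[(a)] $\max_k\|w_k\|\le CL$, and each of $\|\hat A-A\|$, $\|\hat B-B\|$, $\|\hat\Sigma-\Sigma_f\|$ and $\max_k\|\hat w_k-w_k\|$ is at most $L^{-15}$.
\item[(b)] For every $\theta\ne0$ and $v\le v_d$, the ratios $S(v)/S_N(v)$, $NS(v_d)/d$ and $NS(v_{2d})/(2d)$ lie in $[e^{-\xi},e^{\xi}]$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:data}.\end{proof}

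\begin{theorem}[Validity and tightness of the certificate]\label{th:cert}
Fix $b\in(0,a)$ and $s\in(0,1)$, and put $\ell=bL$. For small $\delta$, the following hold on $\cE$.
\begin{enumerate}
\item[(a)] $\Lambda_f(\theta)\le\hat\Lambda(\theta)$ for all $\theta$.
\item[(b)] $\hat\Lambda(s\theta)\le\Lambda_f(s\theta)+5\xi$ if $\theta\in\Theta_\ell$ and $\|\theta\|\le L^5$.
\item[(c)] $\hat\Lambda(s^2\theta)\le\Lambda_{f_\ell}(\theta)+6\xi$ if $\Lambda_{f_\ell}(\theta)\le L^4$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:cert}.\end{proof}

\begin{remark}
The certificate uses only one-dimensional projections of the data. Estimating $f$ itself would be too costly, because the minimax squared Hellinger error for log-concave densities decays polynomially more slowly than $1/N$ \cite{KS}. A confidence ball of that size would contain envelopes at levels well below $\ln N$.
\end{remark}

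\subsection{Controller Analysis}
\begin{theorem}[Optimal certified cost]\label{th:main}
Fix $0<b<a<b'$ and $\eta\in(0,1)$. For small $\delta$, every $\epsilon>0$ and every instance in $\cC(M)$, the following hold.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg} returns a controller that is not safe for $(f,\epsilon)$ with probability at most $\delta$.
\item[(b)] If $J^*(f_{bL},(1-\eta)\epsilon)\le L$, then with probability at least $1-\delta$ it returns a controller $\hat K$ that is safe for $(f,\epsilon)$ and satisfies
\[
J_f(\hat K)\le(1+\eta)\,J^*(f_{bL},(1-\eta)\epsilon).
\]
\item[(c)] Every learner that is $\beta$-sound on $\cC(2M)$, even one that is given $(A,B)$, satisfies
\[
\Pb\big\{J_f(\hat K)<(1-\eta)\,J^*(f_{b'L},\epsilon)\big\}\le\beta+\eta.
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

Algorithm~\ref{alg} does not use $M$, so it is also $\delta$-sound on $\cC(2M)$ for small $\delta$. The cap $L$ in part (b) tends to infinity and excludes no bounded cost.

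\begin{remark}[Optimality on every instance]
Let $\eta\le1/2$. Suppose that some $\beta$-sound learner with exponent $a$ attains a cost $J\le L/2$ on some instance, with probability greater than $\beta+\eta$. It may have been designed for that instance. By (c), $J^*(f_{b'L},\epsilon)\le J/(1-\eta)$. By (b), Algorithm~\ref{alg}, run with any exponent above $b'$ and the threshold $\epsilon/(1-\eta)$, attains cost at most $J(1+\eta)/(1-\eta)$. Both $b'-a$ and $\eta$ can be arbitrarily small.
\end{remark}

\begin{remark}[Joint constraints]
Theorem~\ref{th:main} also holds for the event $\max_{i\le i_0}q_i^\top x\ge\epsilon$ with $i_0$ fixed. One imposes \eqref{eq:prisk} for each $q_i$, with its own variable $t$ and with $t(L+\ln i_0)$ in place of $tL$. This changes \eqref{eq:rho} by a factor $1+o(1)$, and a union bound gives safety.
\end{remark}

\subsection{The Critical Sample Size}
If $f$ is uniform on a convex body, or proportional to $e^{-\|w\|_*}$ for a norm $\|\cdot\|_*$, then $f_\ell=f$. In these cases every exponent $a>0$ suffices to attain the known-model optimum, in the sense of Theorem~\ref{th:main}(b). The following sufficient condition applies to every log-concave density.

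\begin{corollary}[Largest shock]\label{cor:shock}
Fix $b\in(0,a)$ and $\eta\in(0,1)$. Let $K$ be safe for $(f,(1-\eta)\epsilon)$, with $J_f(K)\le L$, and let $t_0$ attain the infimum in $\rho_f(h)$. Let $D_j$ be the relative entropy, with respect to $f$, of the density proportional to $e^{h_j^\top w/t_0}f(w)$. If
\[
\max_jD_j\le bL,
\]
then for small $\delta$, with probability at least $1-\delta$, Algorithm~\ref{alg} returns a controller that is safe for $(f,\epsilon)$ and has cost at most $(1+\eta)J_f(K)$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:shock}.\end{proof}

\begin{remark}
The tilted densities are those of the usual large-deviation description of a violation. The first-order condition for $t_0$ is $\sum_jD_j=L$. The rarity of a violation is therefore the sum of the $D_j$, while the sample size needs to cover only their maximum.
\end{remark}

For Gaussian noise the whole trade-off is explicit. Define
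\[
\sigma^2(K)=\sum_jh_j^\top\Sigma_fh_j,\qquad\sigma_\infty^2(K)=\max_jh_j^\top\Sigma_fh_j,
\]
and $\kappa(K)=\sigma_\infty^2/\sigma^2\in(0,1]$. Let
\begin{align}
r_a(K)&=\min\Big\{\tfrac12\big(\tau+\sigma^2/\tau\big):\tau\ge\sigma_\infty/\sqrt a\Big\}\label{eq:ra}\\
&=\begin{cases}\sigma,&\kappa\le a,\\ \frac\sigma2\big(\sqrt{\kappa/a}+\sqrt{a/\kappa}\big),&\kappa>a,\end{cases}\nonumber\\
\cJ(a,r)&=\inf\{J_f(K):r_a(K)\le r\}.\label{eq:Ja}
\end{align}
Problem \eqref{eq:Ja} is convex in the impulse response. For $a=1$, it is the variance-constrained problem to which \cite{ND,SGM} reduce the Gaussian chance constraint.

\begin{corollary}[Gaussian noise]\label{cor:gauss}
Fix an instance with $f=\mathcal N(0,\Sigma_f)$, and fix $r>0$ and $a\in(0,1]$. Let $\epsilon=r\sqrt{2L}$ and $\delta\to0$.
\begin{enumerate}
\item[(a)] For any $J'<\cJ(a,r)$, a learner that is $\beta$-sound on $\cC(2M)$ attains cost at most $J'$ with probability at most $\beta+o(1)$. If $r_a(K)<r$ for some $K$, then the cost of Algorithm~\ref{alg} converges in probability to $\cJ(a,r)$.
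\item[(b)] Suppose that $\sigma(K)<r$ for some $K$, and that the unconstrained LQ optimum has $\sigma>r$. Then $\cJ(1,r)$ is attained by a static gain $K^*$. With $F=A-BK^*$, put
\begin{equation}\label{eq:kappa}
\kappa^*=\frac{\max_{j\ge0}q^\top F^j\Sigma_f(F^j)^\top q}{\sum_{j\ge0}q^\top F^j\Sigma_f(F^j)^\top q}.
\end{equation}
If $a>\kappa^*$, the cost of Algorithm~\ref{alg} converges in probability to $J_f(K^*)$. If $a<\kappa^*$, then $\cJ(a,r)>J_f(K^*)$.
\end{enumerate}
\end{corollary}
\begin{proof}See Appendix~\ref{app:gauss}.\end{proof}

\begin{remark}
The critical sample size is thus $\delta^{-\kappa^*+o(1)}$, and $\kappa^*<1$ unless $q^\top F=0$. For a scalar system, $\kappa^*=1-F^2$, so slower closed loops have smaller exponents. By \eqref{eq:ra}, a shortage of data acts as a penalty on the peak of the impulse response.
\end{remark}

\subsection{Necessity of Log-Concavity}
For $\nu>0$, define $\cC_\nu(M)$ as $\cC(M)$, but require only that $f^{-\nu}$ is convex. These are densities of convex measures in the sense of Borell \cite{Borell}. The classes decrease to $\cC(M)$ as $\nu\downarrow0$.

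\begin{theorem}[Return of the $1/\delta$ barrier]\label{th:necessity}
Fix $\nu>0$ and $a<1$. There is $c>0$ such that, on every Gaussian instance in $\cC(M)$ and for every $\epsilon\le\delta^{-c}$, a learner that is $\beta$-sound on $\cC_\nu(2M)$ abstains with probability at least $1-\beta-o(1)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:nec}.\end{proof}

In particular, no method with a distribution-free guarantee can achieve an exponent below one in the setting of Corollary~\ref{cor:gauss}.

\section{NUMERICAL EXAMPLE}\label{sec:example}
We evaluate the limit in Corollary~\ref{cor:gauss} in closed form; no simulation is involved. Take $x_{k+1}=x_k+u_k+w_k$ with standard Gaussian noise, $q=R=1$, $Q=10^{-3}$ and $r=3$. The unconstrained optimum has variance about $16.3$, so the constraint is active.

Every controller has $\sigma_\infty\ge1$, with equality for stabilising static gains. Hence \eqref{eq:Ja} reduces to the LQ problem with the constraint $\sigma^2\le V_a$, where
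\[
V_a=2r\tau-\tau^2,\qquad\tau=\max(r,1/\sqrt a).
\]
When $V_a\ge1$, the optimal pole is $F=\sqrt{1-1/V_a}$ and the cost is $(Q+(1-F)^2)V_a$.

\begin{table}[h]
\centering
\caption{Best certified limiting cost with $\delta^{-a}$ samples}\label{tab:ex}
\begin{tabular}{c|ccc}
\hline\hline
$a$ & $V_a$ & $F$ & $\cJ(a,3)$\\ \hline
$1/9$ to $1$ & 9 & 0.943 & 0.0384\\
$1/16$ & 8 & 0.935 & 0.0414\\
$1/25$ & 5 & 0.894 & 0.0607\\
$1/36$ & 0 & -- & $\infty$\\
\hline\hline
\end{tabular}
\end{table}

Table~\ref{tab:ex} shows that the ninth root of $1/\delta$ is enough for the known-model cost. The sixteenth root raises the cost by about $8\%$. Below the exponent $(3+\sqrt8)^{-2}\approx0.029$, no controller can be certified.

\section{CONCLUSION}\label{sec:conclusion}
For unknown linear dynamics and unknown log-concave noise, the best cost that can be certified from $\delta^{-a}$ samples is that of a known-model problem with a linearly continued log-density. One convex program attains it on every instance. The sample size needed for the known-model optimum is governed by the largest shock in a violation, and can be a small power of $1/\delta$. We have not optimised the logarithmic factors, and the size of the program is exponential in the state dimension. Nonlinear controllers and constraint satisfaction during the experiment remain open.

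\appendices
\section{Facts on Log-Concave Densities}\label{app:facts}
We use two standard facts.

\emph{(F1)} Linear images, independent sums and weak limits of log-concave laws are log-concave. A nondegenerate log-concave law on $\R$ has a density and a log-concave survival function \cite{SW}.

\emph{(F2)} If $f=f_{\max}e^{-U}$ is log-concave with mean zero and $(2M)^{-1}I\preceq\Sigma_f\preceq2MI$, then $c\le f_{\max}\le C$, $U(w)\le C$ for $\|w\|\le c$, and $U(w)\ge c\|w\|-C$ for all $w$. This follows by a linear change of variables from the isotropic case \cite[Thm.~5.14]{LV}, \cite[Thm.~2]{KS}.

In dimension one, (F2) shows that a zero-mean log-concave variable $y$ with variance $\sigma^2>0$ satisfies
\begin{equation}\label{eq:1d}
\Pb\{y\ge c\sigma\}\ge c,\qquad\E e^{cy/\sigma}\le C.
\end{equation}
For a zero-mean density $g$, the function $\Lambda_g$ is convex and nonnegative, and $\Lambda_g(\alpha\theta)\le\alpha\Lambda_g(\theta)$ for $\alpha\in[0,1]$. We use this without comment.

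\emph{Upper bounds.} Let $\varphi=\varphi_{\max}e^{-W}$ be any log-concave density, with mode $z_0$, and let $\alpha\in(0,1)$. Convexity gives $W(z_0+(1-\alpha)(w-z_0))\le(1-\alpha)W(w)$. A change of variables then gives
\begin{equation}\label{eq:info}
\E_\varphi e^{\alpha W}\le(1-\alpha)^{-n}.
\end{equation}
Apply this to $f$. Markov's inequality with $\alpha=v/(1+v)$, and the inequality $\theta^\top w\le U^*(\theta)+U(w)$, give respectively
\begin{align}
\Pb\{U(w)\ge v\}&\le e(1+v)^ne^{-v},\qquad v>0,\label{eq:Utail}\\
\Lambda_f(s\theta)&\le sU^*(\theta)+C.\label{eq:up}
\end{align}

\emph{Lower bounds.} Let $\varphi=\varphi_0e^{-W}$ be a density with $\varphi_0\ge c$, $W$ convex, and $W\le C$ on the ball of radius $c$ about zero. Fix $z$ with $W(z)<\infty$. At the points $w=sz+(1-s)w'$ with $\|w'\|\le c/(1+\|\theta\|)$, we have $\theta^\top w-W(w)\ge s(\theta^\top z-W(z))-C$. Integrating and maximising over $z$ gives
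\begin{equation}\label{eq:low}
sW^*(\theta)\le\Lambda_\varphi(\theta)+n\ln(1+\|\theta\|)+C.
\end{equation}
Using only the ball of radius $c$ also gives
\begin{equation}\label{eq:coer}
\min\{W^*(\theta),\Lambda_\varphi(\theta)\}\ge c\|\theta\|-C.
\end{equation}
Next, let $\alpha=(1+\|\theta\|+|\theta^\top z|)^{-1}$. The points $w=(1-\alpha)z+\alpha w'$ with $\|w'\|\le\min(c,1)$ satisfy $U(w)\le U(z)+C$ and $\theta^\top w\ge\theta^\top z-1$. Therefore
\begin{equation}\label{eq:ball}
\Pb\{\theta^\top w\ge\theta^\top z-1\}\ge\frac{c\,e^{-U(z)}}{(1+\|\theta\|+|\theta^\top z|)^n}.
\end{equation}

\emph{Shrinking a slope.} Let $U^*(\theta)<\infty$ and $\alpha\in[0,1)$. Since
\[
\alpha\theta^\top w-U(w)\le\alpha U^*(\theta)-(1-\alpha)U(w),
\]
the left side has a maximiser $z$, and $\alpha\theta\in\partial U(z)$. Comparison with $w=0$ gives
\begin{equation}\label{eq:shrink}
(1-\alpha)U(z)\le\alpha U^*(\theta)+U(0).
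\end{equation}
If also $\theta\in\partial U(z')$, then
\[
U(z)-U(z')\le\alpha\theta^\top(z-z')\le\alpha\big(U(z)-U(z')\big),
\]
so $U(z)\le U(z')$. Hence $\Theta_\ell$ is star-shaped about zero.

\section{Proof of Lemma~\ref{lem:env}}\label{app:env}
We have $0\in\Theta_\ell$ and $U^*(0)=0$, so $0\le U_\ell\le U$. We claim that, for each $w$,
\begin{equation}\label{eq:alt}
U_\ell(w)=U(w)\quad\text{or}\quad U_\ell(w)\ge\ell.
\end{equation}
For $\lambda>0$, let $z_\lambda$ minimise $U(z)+\frac\lambda2\|w-z\|^2$, and let $E_\lambda$ be the minimum value. Both are continuous in $\lambda$, and $E_\lambda\to U(w)$ as $\lambda\to\infty$ \cite[Thms.~1.25 and 2.26]{RW}. Thus $U(z_\lambda)$ is continuous. It tends to zero as $\lambda\to0$, by comparison with the mode.

Since $\lambda(w-z_\lambda)\in\partial U(z_\lambda)$, the inequality $U(z_\lambda)\le\ell$ implies
\[
U_\ell(w)\ge U(z_\lambda)+\lambda\|w-z_\lambda\|^2\ge E_\lambda.
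\]
If $U(z_\lambda)\le\ell$ for all $\lambda$, we obtain the first case of \eqref{eq:alt}. Otherwise $U(z_\lambda)=\ell$ for some $\lambda$, and we obtain the second.

By (F2) and \eqref{eq:alt}, $U_\ell\ge\ell$ on a sphere of radius $C\ell$, while $U_\ell(0)\le C$. Convexity along rays and \eqref{eq:alt} give
\begin{equation}\label{eq:diff}
0\le e^{-U_\ell(w)}-e^{-U(w)}\le e^{-\ell-c(\|w\|-C\ell)_+}.
\end{equation}
The integral of the right side against $1+\|w\|^2$ is $O(\ell^{n+2}e^{-\ell})$. Let $\tilde f$ be the density proportional to $e^{-U_\ell}$, and let $\mu$ be its mean. It follows that $d_{TV}(f,\tilde f)$, $\|\mu\|$ and $\|\Sigma_{\tilde f}-\Sigma_f\|$ are of this order, and that $f\le(1+\tau_\ell)\tilde f$. Since
\begin{equation}\label{eq:shift}
\Lambda_{\tilde f}(\theta)=\Lambda_{f_\ell}(\theta)+\theta^\top\mu,
\end{equation}
the assertions on the covariance and on $\Lambda_f$ follow.

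It remains to bound the effect of the translation. On each line parallel to $\mu$, the function $\tilde f$ is unimodal. Translation by $\mu$ therefore changes it by at most $2\|\mu\|$ times its supremum, in the $L^1$ norm on that line. By (F2) and \eqref{eq:diff}, $\tilde f(w)\le Ce^{-c\|w\|}$. Integrating over the lines gives $d_{TV}(\tilde f,f_\ell)\le C\|\mu\|$. \qed

\section{Proof of Lemma~\ref{lem:ch}}\label{app:ch}
By (F1), $y$ is log-concave, and its standard deviation is comparable to $\|h\|_2$. Fatou's lemma and Jensen's inequality, applied to the partial sums, give $\ln\E e^{y/t}=\sum_j\Lambda_g(h_j/t)$. The probability bound follows from Markov's inequality and the absence of atoms. Subadditivity follows because $(\theta,t)\mapsto t\Lambda_g(\theta/t)$ is convex and positively homogeneous. The bounds $\rho_g(h)\le CL\|h\|_2$ and $\epsilon\ge c\|h\|_2$ follow from \eqref{eq:1d}.

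Let $\epsilon_0\le\epsilon$ satisfy $\Pb\{y\ge\epsilon_0\}=\delta$. The logarithm of the survival function is concave, so it has a supporting line at $\epsilon_0$ with some slope $-\gamma<0$. Hence, for all $v$,
\[
\Pb\{y\ge v\}\le\min\{1,e^{-\gamma(v-v_0)}\},\qquad v_0=\epsilon_0-L/\gamma.
\]
Taking $v=0$ and using \eqref{eq:1d} gives $\gamma\epsilon_0\ge L-C$. Integration gives $\E e^{\alpha\gamma y}\le e^{\alpha\gamma v_0}/(1-\alpha)$ for $\alpha\in(0,1)$. With $\alpha=1-1/L$ and $t=1/(\alpha\gamma)$, we obtain
\[
\rho_g(h)\le\epsilon_0+\frac{1+\ln L}{\alpha\gamma}\le\Big(1+\frac{C\ln L}{L}\Big)\epsilon_0.
\]
\qed

\section{Proof of Lemma~\ref{lem:data}}\label{app:data}
(a) Put $z_k=(x_k,e_k)$. Then $x_{k+1}=[A-BK_0\;\;B]z_k+w_k$, and regression on $z_k$ is equivalent to regression on $(x_k,u_k)$. By (F2) and the stability of $A-BK_0$, every fixed moment of $w_k$ and $z_k$ is bounded uniformly in $k$. A union bound gives $\max_k(\|w_k\|+\|z_k\|)\le CL$ with probability at least $1-\delta/4$.

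For $k\ge1$, write $z_k=\bar z_k+\zeta_k$, where $\zeta_k=(w_{k-1},e_k)$. The $\zeta_k$ are iid with mean zero and covariance at least $cI$. The vector $\bar z_k$ depends only on $e_0,\zeta_1,\dots,\zeta_{k-1}$. Consider the martingale sums
\begin{gather*}
\textstyle\sum_kw_kz_k^\top,\qquad\sum_k(w_kw_k^\top-\Sigma_f),\\
\textstyle\sum_k\zeta_k\bar z_k^\top,\qquad\sum_k(\zeta_k\zeta_k^\top-\E\zeta_k\zeta_k^\top).
\end{gather*}
By Burkholder's inequality, their moments of any fixed order $i\ge2$ are $O(N^{i/2})$. Choose $i>6/a$. By Markov's inequality, all four sums have norm at most $N^{2/3}$ with probability at least $1-\delta/4$.

On these events, $\sum_kz_kz_k^\top\succeq cNI$, so the least-squares error is $O(N^{-1/3})$. The errors in the residuals and in $\hat\Sigma$ are then $O(L^2N^{-1/3})$, which is below $L^{-15}$ for small $\delta$.

(b) Closed half-spaces have VC dimension $n+1$. Let $P$ be the noise law and $P_N$ the empirical law. The relative deviation inequality \cite[Thm.~5.1]{BBL} states that, with probability at least $1-\delta/2$, every closed half-space $H$ satisfies
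\[
\frac{|P(H)-P_N(H)|^2}{\max\{P(H),P_N(H)\}}\le4\,\frac{(n+1)\ln(2N+1)+\ln(16/\delta)}{N}.
\]
The right side is at most $CL/N$. If $P_N(H)\ge d/N$, then $P(H)/P_N(H)=1+O(\sqrt{L/d})=1+o(\xi)$. Almost surely no hyperplane contains more than $n$ samples, so $i\le NS_N(v_i)\le i+n$ for every $\theta\ne0$. Since $n/d=o(\xi)$, part (b) follows. \qed

\section{Proof of Theorem~\ref{th:cert}}\label{app:cert}
Let $\vartheta\in\mathcal G$, and let $\theta_0\ne0$ satisfy $\|\vartheta-\theta_0\|\le\sqrt nL^{-11}$. By Lemma~\ref{lem:data}(a), $|\vartheta^\top\hat w_k-\theta_0^\top w_k|\le\xi$ for all $k$. If $v_i$, $S$ and $S_N$ refer to $\theta_0$, we therefore have
\begin{equation}\label{eq:order}
|\hat v_i-v_i|\le\xi\quad\text{for all }i.
\end{equation}
We also use the identities
\begin{equation}\label{eq:ibp}
\begin{aligned}
e^{\Lambda_f(\theta_0)}&=\int_{-\infty}^\infty e^vS(v)\,dv,\\
\frac1N\sum_ie^{\min(v_i,v_d)}&=\int_{-\infty}^{v_d}e^vS_N(v)\,dv.
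\end{aligned}
\end{equation}

\subsection*{Part (a)}
Take $\theta_0=\vartheta\ne0$ with $\hat\gamma>1$. By Lemma~\ref{lem:data}(b), $\ln S(v_{2d})-\ln S(v_d)\ge\ln2-2\xi$. By \eqref{eq:order}, $v_d-v_{2d}\le\hat v_d-\hat v_{2d}+2\xi$. Concavity of $\ln S$ then gives
\[
S(v)\le e^{\xi}\frac dNe^{-\hat\gamma(v-v_d)},\qquad v\ge v_d.
\]
For $v\le v_d$ we have $S\le e^\xi S_N$. Substitution in \eqref{eq:ibp}, followed by \eqref{eq:order}, yields $\Lambda_f(\vartheta)\le\hat\lambda(\vartheta)$. This also holds at zero. Convexity of $\Lambda_f$ now proves (a).

\subsection*{Part (b)}
The case $\theta=0$ is immediate. Otherwise let $\theta\in\partial U(z)$ with $U(z)\le\ell$, so that $\|z\|\le CL$ by (F2). Take $\theta_0=s\theta$, and put
\[
v_-=s(\theta^\top z-1),\qquad v_+=s(\theta^\top z+\sqrt L).
\]
The subgradient inequality shows that $\theta_0^\top w\ge v_+$ implies $U(w)\ge U(z)+\sqrt L$. By \eqref{eq:ball} and \eqref{eq:Utail},
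\[
S(v_-)\ge L^{-C}e^{-U(z)},\qquad S(v_+)\le p_*:=L^Ce^{-U(z)-\sqrt L}.
\]
For small $\delta$, there is $v_*\in(v_-,v_+]$ with $S(v_*)=p_*$. The slope of the chord of $-\ln S$ over $[v_-,v_*]$ is at least
\[
\frac{\sqrt L-2C\ln L}{s(\sqrt L+1)}\ge\gamma:=\frac{1+1/s}2>1.
\]
By convexity, $-\ln S$ has slope at least $\gamma$ to the right of $v_*$.

The point $v_*$ lies well inside the range of the data. Indeed, $p_*\ge e^{-bL-\sqrt L}$, $S(v_{2d})\le4d/N$ and $b<a$. Hence $S(v_{2d})\le\delta^cp_*$, and $v_*<v_{2d}$. It follows that $v_d-v_{2d}\le(\ln2+2\xi)/\gamma$.

Let $\vartheta\ne0$ be a vertex of a grid cell containing $\theta_0$. It belongs to $\mathcal G$ because $s<1$. By \eqref{eq:gam} and \eqref{eq:order}, $\hat\gamma\ge(1+\gamma)/2$. The slope bound and Markov's inequality give
\[
S(v_d)e^{v_d}\le p_*e^{v_*}\Big(\frac{S(v_d)}{p_*}\Big)^{1-1/\gamma}\le\delta^ce^{\Lambda_f(\theta_0)}.
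\]
Thus the second term inside the logarithm in \eqref{eq:lam} is at most $C\delta^ce^{\Lambda_f(\theta_0)}$. The first is at most $e^{2\xi}e^{\Lambda_f(\theta_0)}$, by \eqref{eq:order}, \eqref{eq:ibp} and Lemma~\ref{lem:data}(b). Therefore $\hat\lambda(\vartheta)\le\Lambda_f(\theta_0)+5\xi$. The same bound is trivial for $\vartheta=0$. Since $\theta_0$ is a convex combination of the vertices, (b) follows.

\subsection*{Part (c)}
Put $g=f_\ell$. The uncentred density $\tilde f$ of Appendix~\ref{app:env} satisfies \eqref{eq:low} and \eqref{eq:coer} with $W=U_\ell$. By \eqref{eq:shift}, the hypothesis $\Lambda_g(\theta)\le L^4$ gives $\|\theta\|\le CL^4$. Lemma~\ref{lem:env}, \eqref{eq:low} and \eqref{eq:shift} then give
\begin{equation}\label{eq:two}
\Lambda_f(\theta)\le\Lambda_g(\theta)+\xi,\quad sU_\ell^*(\theta)\le\Lambda_g(\theta)+C\ln L.
\end{equation}

\emph{Case 1: $\Lambda_g(\theta)\le\sqrt L$.} By \eqref{eq:two} and \eqref{eq:low} for $f$, we have $U^*(\theta)\le C\sqrt L$. By \eqref{eq:shrink}, $s\theta\in\Theta_\ell$. Part (b) gives
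\[
\hat\Lambda(s^2\theta)\le\Lambda_f(s^2\theta)+5\xi\le\Lambda_g(\theta)+6\xi.
\]

\emph{Case 2: $\Lambda_g(\theta)>\sqrt L$.} By \eqref{eq:env} and the biconjugate theorem, $U_\ell^*$ is the closed convex hull of the restriction of $U^*$ to $\Theta_\ell$. Hence there are finite convex combinations $\theta'=\sum_i\alpha_i\theta_i$, arbitrarily close to $\theta$, with
\[
\theta_i\in\Theta_\ell,\qquad\sum_i\alpha_iU^*(\theta_i)\le U_\ell^*(\theta)+1.
\]
As $\hat\Lambda$ is lower semicontinuous, it suffices to bound $\hat\Lambda(s^2\theta')$.

Some $\theta_i$ may lie outside the grid, so we shorten them and increase their weights. By \eqref{eq:coer} and \eqref{eq:two}, $\sum_i\alpha_i\|\theta_i\|\le CL^4$. Put $\chi_i=\min(1,L^5/\|\theta_i\|)$ and $\alpha_i'=s\alpha_i/\chi_i$. Then
\[
\sum_i\alpha_i'\le s(1+C/L)\le1,\qquad s^2\theta'=\sum_i\alpha_i'\,(s\chi_i\theta_i).
\]
Assign the remaining weight to zero. Since $\Theta_\ell$ is star-shaped, (b) applies to $\chi_i\theta_i$. Together with \eqref{eq:up}, it gives
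\[
\hat\Lambda(s\chi_i\theta_i)\le\chi_i\big(sU^*(\theta_i)+C\big)+5\xi.
\]
By convexity of $\hat\Lambda$ and \eqref{eq:two},
\[
\hat\Lambda(s^2\theta')\le s^2U_\ell^*(\theta)+C\le s\Lambda_g(\theta)+C\ln L\le\Lambda_g(\theta).
\]
The last step uses $(1-s)\sqrt L\ge C\ln L$. \qed

\section{Proof of Theorem~\ref{th:main}}\label{app:main}
In Steps 1 and 2 we work on $\cE$.

\emph{Step 1: every feasible point gives a safe controller.} Let $(X,Y,t)$ be feasible for \eqref{eq:prog}. The bound $\hat J\le3L$ gives $\|X\|_2+\|Y\|_2\le C\sqrt L$. Put $\Delta_j=AX_j+BY_j-X_{j+1}$. By \eqref{eq:pdyn} and Lemma~\ref{lem:data}(a),
\[
\sum_{j<m}\|\Delta_j\|\le L^{-3}+CL^{-15}\sqrt{mL}\le2L^{-3}.
\]
Substituting \eqref{eq:impl} in \eqref{eq:sys} gives
\[
\omega_{k+1}=\sum_{j<m}\Delta_j\omega_{k-j}+w_k.
\]
This recursion is exponentially stable. Its solution is $\omega_k=\sum_jG_jw_{k-1-j}$, with $G_0=I$ and $\sum_{j\ge1}\|G_j\|\le4L^{-3}$. The true impulse response is the convolution of $(X,Y)$ with $G$. By Young's inequality, it differs from $(X,Y)$ by at most $CL^{-5/2}$ in $\|\cdot\|_2$.

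Theorem~\ref{th:cert}(a) and \eqref{eq:prisk} give $\rho_f\big((X_j^\top q)_{j<m}\big)\le\epsilon-1/L$. By Lemma~\ref{lem:ch}, the true output response $h$ satisfies
\[
\rho_f(h)\le\epsilon-1/L+CL^{-3/2}\le\epsilon.
\]
This proves (a). Since $\hat J\ge c$, the same estimates give
\begin{equation}\label{eq:true}
J_f(\hat K)\le(1+o(1))\hat J.
\end{equation}

\emph{Step 2: there is a feasible point of low cost.} Let $g=f_{bL}$ and $s^2=1-\eta/2$. Choose $K$ safe for $(g,(1-\eta)\epsilon)$ with
\[
J_g(K)\le(1+\eta/2)J^*(g,(1-\eta)\epsilon)\le2L.
\]
Its responses $X,Y,h$ have norms at most $C\sqrt L$. Lemma~\ref{lem:ch} and $h_0=q$ give $\epsilon\ge c$ and
\[
\rho_g(h)\le\min\{CL^{3/2},\,(1+o(1))(1-\eta)\epsilon\}.
\]
Choose $t_0$ attaining the infimum in \eqref{eq:rho} to within $1/L$, and put $t_1=t_0+L^{-2}$. Since $t\Lambda_g(\theta/t)$ is nonincreasing in $t$,
\begin{equation}\label{eq:t1}
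t_1\Big(L+\sum_j\Lambda_g(h_j/t_1)\Big)\le\rho_g(h)+2/L.
\end{equation}
In particular, $t_1\le C\sqrt L$ and $\Lambda_g(h_j/t_1)\le CL^{7/2}\le L^4$.

Consider the point $(X_j',Y_j')=(1-j/m)(X_j,Y_j)$, $t=t_1/s^2$. By \eqref{eq:resp}, $AX_j'+BY_j'-X_{j+1}'=X_{j+1}/m$. The left side of \eqref{eq:pdyn} is therefore at most
\[
C\sqrt{L/m}+CL^{-15}\sqrt{mL}\le L^{-3}.
\]
Put $\theta_j=(1-j/m)h_j/t_1$. Theorem~\ref{th:cert}(c) gives
\begin{equation}\label{eq:key}
\hat\Lambda(s^2\theta_j)\le\Lambda_g(h_j/t_1)+6\xi,\qquad j<m.
\end{equation}
By \eqref{eq:t1} and $t_1m\xi\le CL^{-1/2}$, the left side of \eqref{eq:prisk} is at most
\[
\frac{\rho_g(h)+2/L+6t_1m\xi}{s^2}\le\frac{1-\eta+o(1)}{1-\eta/2}\,\epsilon\le\epsilon-1/L.
\]
Finally, $\hat\Sigma\preceq(1+o(1))\Sigma_g$, so this point has $\hat J\le(1+o(1))J_g(K)\le3L$. The feasible set is thus nonempty. It is compact, because $\hat\Lambda\ge0$ forces $t\le\epsilon/L$. A minimiser exists, and \eqref{eq:true} proves (b).

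\emph{Step 3: converse.} Let $g=f_{b'L}$. By Lemma~\ref{lem:env}, $(A,B,g)\in\cC(2M)$ and $N\,d_{TV}(f,g)=o(1)$. Couple the $N$ noise samples under $f$ and $g$ so that they all agree with probability $1-o(1)$, and use the same internal randomness in both runs. When the samples agree, so do the inputs, the states and the learner's output.

Hence, under $f$, with probability at least $1-\beta-o(1)$, the learner abstains or returns a controller that is safe for $(g,\epsilon)$. Such a controller satisfies
\[
J_f(\hat K)\ge(1-\eta)J_g(\hat K)\ge(1-\eta)J^*(g,\epsilon),
\]
because $\Sigma_f\succeq(1-\eta)\Sigma_g$. This proves (c). \qed

\section{Proof of Corollary~\ref{cor:shock}}\label{app:shock}
Let $s^2=1-\eta/2$ and $\ell=(a+b)L/2$. Fix $j$, put $\theta=h_j/t_0$, and let $\E_\theta$ denote expectation under the corresponding tilted density. Since $\Lambda_f(\theta)<\infty$, \eqref{eq:low} gives $U^*(\theta)<\infty$.

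Fix $\alpha<1$ with $b/\alpha<(a+b)/2$. The variational inequality for relative entropy and \eqref{eq:info} give
\[
\alpha\,\E_\theta U\le D_j+\ln\E_fe^{\alpha U}\le bL+C.
\]
Next apply \eqref{eq:info} with exponent $1/2$ to the tilted density, for which $W=U^*(\theta)-\theta^\top w+U(w)$. Jensen's inequality gives $\E_\theta W\le2n$. If $z$ maximises $s\theta^\top w-U(w)$, we therefore have
\begin{align*}
\E_\theta[\theta^\top w-U(w)]&\ge\theta^\top z-U(z)-2n,\\
s\theta^\top z-U(z)&\ge\E_\theta[s\theta^\top w-U(w)].
\end{align*}
Adding $s$ times the first inequality to the second gives $U(z)\le\E_\theta U+2ns/(1-s)\le\ell$. Thus $sh_j/t_0\in\Theta_\ell$ for every $j$.

Now repeat Step 2 of Appendix~\ref{app:main} with $g=f$ and the given $K$ and $t_0$. Only \eqref{eq:key} needs a new justification. Since $\Theta_\ell$ is star-shaped, $s\theta_j\in\Theta_\ell$. Also $\|\theta_j\|\le CL^{5/2}$. Hence \eqref{eq:key} follows from Theorem~\ref{th:cert}(b). \qed

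\section{Proof of Corollary~\ref{cor:gauss}}\label{app:gauss}
\emph{Step 1: the envelope.} Use noise coordinates in which $\Sigma_f=I$. Fix any $b>0$, and put $\ell=bL$, $\varrho=\sqrt{2\ell}$ and $g=f_\ell$. Then $U_\ell(w)$ is the Huber function: it equals $\|w\|^2/2$ for $\|w\|\le\varrho$, and $\varrho\|w\|-\varrho^2/2$ otherwise. Hence $\Lambda_g(\theta)=\infty$ for $\|\theta\|>\varrho$.

Both $g/f$ and the spherical average of $e^{\theta^\top w}$ are nondecreasing functions of $\|w\|$. They are therefore nonnegatively correlated under $f$, which gives $\Lambda_g(\theta)\ge\|\theta\|^2/2$.

Now let $\|\theta\|\le s\varrho$ for a fixed $s<1$. By symmetry, $e^{\Lambda_g(\theta)}-1=\E_g[\cosh(\theta^\top w)-1]$. On the ball of radius $\varrho$ we have $g\le f$, so the ball contributes at most $e^{\|\theta\|^2/2}-1$. Using $\cosh v-1\le v^2e^{|v|}$, its complement contributes at most
\begin{align*}
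&C\|\theta\|^2\varrho^{n+1}e^{\varrho\|\theta\|-\varrho^2/2}\\
&\qquad\le C\varrho^{n+1}e^{-(1-s)^2\varrho^2/2}\,\|\theta\|^2e^{\|\theta\|^2/2}.
\end{align*}
Thus $\Lambda_g(\theta)\le(1+o(1))\|\theta\|^2/2$ on this range. Substitute these bounds in \eqref{eq:rho} with $t=\tau/\sqrt{2L}$. As $s$ is arbitrary, we obtain, uniformly in $K$,
\begin{equation}\label{eq:lim}
\rho_{f_{bL}}(h)=(1+o(1))\sqrt{2L}\;r_b(K).
\end{equation}

\emph{Step 2: the limiting problem.} Rescaling $\tau$ in \eqref{eq:ra} gives
\begin{equation}\label{eq:resc}
r_{a_1}\le\sqrt{a_2/a_1}\;r_{a_2}\qquad\text{for }a_1<a_2.
\end{equation}
Identify controllers with the square-summable solutions of \eqref{eq:resp}, which form a closed affine subspace of a Hilbert space. On this subspace, $r_a$ is convex and continuous, and $J_f$ is the square of an equivalent Hilbert norm. By weak compactness, \eqref{eq:Ja} has a unique minimiser whenever it is feasible, and $\cJ(a,r')\to\cJ(a,r)$ as $r'\downarrow r$, also when the limit is infinite.

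\emph{Step 3: part (a).} By Lemma~\ref{lem:ch}, \eqref{eq:lim} and \eqref{eq:resc}, a controller that is safe for $(f_{b'L},\epsilon)$ has $r_a\le(1+o(1))\sqrt{b'/a}\,r$. Take $b'$ close to $a$ and $\eta$ small. Theorem~\ref{th:main}(c), Lemma~\ref{lem:env} and Step 2 give the lower bound.

Conversely, suppose that $r_a(K)<r$. For $b<a$ close to $a$ and $\eta$ small, \eqref{eq:lim} and \eqref{eq:resc} show that $K$ is safe for $(f_{bL},(1-\eta)\epsilon)$ when $\delta$ is small. Theorem~\ref{th:main}(b) bounds the returned cost by $(1+\eta+o(1))J_f(K)$, with probability tending to one. By convexity, the costs of such controllers approach $\cJ(a,r)$. The lower bound also applies to Algorithm~\ref{alg}, with $\beta=\delta$, so its cost converges in probability.

\emph{Step 4: part (b).} Since $r_1=\sigma$, strict feasibility provides a multiplier $\lambda\ge0$ such that the optimiser for $\cJ(1,r)$ minimises $J_f+\lambda\sigma^2$. It is therefore the static LQ gain $K^*$ for the weight $Q+\lambda qq^\top$. The constraint is active, so $\sigma(K^*)=r$, and $\kappa(K^*)=\kappa^*$.

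If $a>\kappa^*$, then $r_a(K^*)=r$. As $r_a\ge\sigma$ for every controller, $\cJ(a,r)=J_f(K^*)$. Moving the impulse response of $K^*$ slightly towards one with $\sigma<r$ preserves $\kappa<a$ and gives $r_a<r$. Thus (a) applies.

If $a<\kappa^*$, then $r_a(K^*)>r$. Either \eqref{eq:Ja} is infeasible, or its minimiser satisfies $\sigma\le r$ and differs from $K^*$. In both cases, uniqueness of $K^*$ gives $\cJ(a,r)>J_f(K^*)$. \qed

\section{Proof of Theorem~\ref{th:necessity}}\label{app:nec}
The classes increase with $\nu$, so we may assume that $\nu<1/(n+2)$. Put $b=(1+a)/2$, $\varrho=\sqrt{2bL}$ and $|w|=\|\Sigma_f^{-1/2}w\|$. Let $g$ be the density proportional to
\[
\begin{cases}e^{-|w|^2/2},&|w|\le\varrho,\\ \delta^b\big(1+\nu\varrho(|w|-\varrho)\big)^{-1/\nu},&|w|>\varrho.\end{cases}
\]
Up to a constant, $g^{-\nu}$ is $e^{\nu|w|^2/2}$ continued along its radial tangent, so it is convex. The density $g$ is symmetric. Integration in polar coordinates gives
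\[
d_{TV}(f,g)+\|\Sigma_g-\Sigma_f\|\le L^C\delta^b.
\]
Hence $(A,B,g)\in\cC_\nu(2M)$ and $N\,d_{TV}(f,g)=o(1)$.

Under $g$, the output $y$ of any stabilising controller is $q^\top w_0$ plus an independent symmetric variable. The half-space $\{q^\top w\ge\epsilon\}$ contains a unit ball on which $\varrho<|w|\le C(\epsilon+\varrho)$. Therefore
\[
\Pb\{y\ge\epsilon\}\ge\tfrac12\Pb\{q^\top w_0\ge\epsilon\}\ge c\,\delta^b\big(\varrho(\epsilon+\varrho)\big)^{-1/\nu}.
\]
For $\epsilon\le\delta^{-\nu(1-b)/2}$ and small $\delta$, this exceeds $\delta$. No controller is then safe for $(g,\epsilon)$, so under $g$ the learner abstains with probability at least $1-\beta$. The coupling in Step 3 of Appendix~\ref{app:main} transfers this conclusion to $f$, with an error $o(1)$. \qed

\end{document}
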